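# A SHORT PROOF OF THE PREDICTION ERROR PROPERTY OF THE LASSO OF HUANG (2003) AND ROSSET & ZHU (2004)

Claude

*Autonomous unpublished manuscript*

## Summary

For all sufficiently small positive values of its regularization parameter, the Lasso has smaller mean squared prediction error than least squares. Huang (2003) stated this result, and Rosset & Zhu (2004) completed its proof by analysing the Lasso solution path. This note derives it from one deterministic inequality and the strict form of $\mathrm{E}|Z|\ge|\mathrm{E}Z|$. The proof is self-contained, uses nothing about the solution path, and gives an explicit interval of parameter values.

*Key words:* convexity; Jensen's inequality; lasso; least squares estimator; prediction error.

## 1. Introduction

Given a response vector $y$, a predictor matrix $X$ and a parameter $\gamma\ge0$, the Lasso estimator (Tibshirani, 1996) is

$$\hat\beta(\gamma)=\arg\min_\beta\ \|y-X\beta\|^2+\gamma\|\beta\|_1 .$$

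At $\gamma=0$ it is the least squares estimator $\hat\beta$. The penalty introduces bias, so one may ask whether a small penalty is better than none. Hoerl & Kennard (1970) showed that it is for ridge regression. The corresponding result for the Lasso is Theorem 2 of Huang (2003). It concerns the prediction error $R(\gamma)=\mathrm{E}\|y_{\rm new}-X\hat\beta(\gamma)\|^2$, where $y_{\rm new}$ is an independent copy of $y$:

*For some $\gamma_0>0$, the inequality $R(\gamma)<R(0)$ holds for all $\gamma\in(0,\gamma_0]$.*

Huang's argument replaced $\hat\beta(\gamma)$ by

$$\tilde\beta(\gamma)=\hat\beta-\tfrac12\gamma(X^{\mathsf T}X)^{-1}s(\hat\beta),$$

where $s(\cdot)$ is the vector of signs. Rosset & Zhu (2004) pointed out that the two estimators agree only up to a sample dependent value of $\gamma$. They kept Huang's calculation for $\tilde\beta(\gamma)$ and showed that the two prediction errors differ by $o(\gamma)$. This takes four lemmas, which use the piecewise linear description of the path (Osborne, Presnell & Turlach, 2000; Efron *et al.*, 2004), a maximum over active sets and sign patterns, and a truncation with a double limit. Theirs is the only complete proof known to us, and we rely on their account for the statement and numbering of Huang's results.

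The proof below rests on a different observation: least squares overestimates the $\ell_1$ norm on average. In every sample, the Lasso reduces the squared error of the fit by at least $\gamma$ times the overestimate, less a non-random multiple of $\gamma^2$. Taking expectations then gives the theorem.

The two convexity facts we use are familiar, and both are proved here. Inequality (4) is the three-point inequality of proximal methods (Güler, 1991; Chen & Teboulle, 1993). It also underlies sharp oracle inequalities (see Bellec, Lecué & Tsybakov, 2017, Proposition 3.2). Inequality (5) is the usual lower bound for the Moreau envelope of a Lipschitz function (see Beck, 2017). Our contribution is to note that these facts and Jensen's inequality suffice.

As in the earlier papers, $X$ is a fixed $n\times p$ matrix with $X^{\mathsf T}X$ invertible. We assume $\mathrm{E}\|y\|^2<\infty$, so that prediction errors are finite. We write $\beta^0=\mathrm{E}\hat\beta$, which is the true parameter when the linear model holds. Finally, $\kappa$ is any constant such that $\|v\|_1\le\kappa\|Xv\|$ for all $v$. For example, $\kappa$ can be $\sqrt p$ divided by the smallest singular value of $X$.

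## 2. Simplified results

### 2.1. Explicit form of Theorem 2 of Huang (2003 p. 218)

The statement above leaves the distribution of $y$ implicit, and some condition on it is needed. For example, let $n=p=1$ and $X=1$, and let $y$ be uniform on $[1,2]$. For $\gamma\le2$ we then have $\hat\beta(\gamma)=y-\frac12\gamma$ and $R(\gamma)=R(0)+\frac14\gamma^2$. We assume only that some estimated coefficient can take either sign:

$$\Pr(\hat\beta_j>0)>0\quad\text{and}\quad\Pr(\hat\beta_j<0)>0\qquad\text{for some } j. \tag{1}$$

Each $\hat\beta_j$ is a non-zero linear function of $y$. Hence (1) holds for every $X$ and $\beta^0$ under non-degenerate normal errors, and under any other error distribution with support $\mathbb R^n$.

Condition (1) also holds whenever the proof of Rosset & Zhu applies. That proof works with $s(\hat\beta)\in\{-1,+1\}^p$, and it requires the prediction error of $\tilde\beta(\gamma)$ to have a negative derivative at $0$. If (1) failed, $s(\hat\beta)$ would be almost surely constant. Then $\tilde\beta(\gamma)$ would be $\hat\beta$ plus a non-random bias proportional to $\gamma$, and that derivative would be zero.

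We prove the theorem in the following form.

**Theorem 2 (explicit form).** *Let $\delta=\mathrm{E}\|\hat\beta\|_1-\|\beta^0\|_1$. For every $\gamma\ge0$,*

$$R(\gamma)\le R(0)-\delta\gamma+\tfrac14\kappa^2\gamma^2. \tag{2}$$

*Under (1), the value $\gamma_0=2\delta/\kappa^2$ is positive, and*

$$R(\gamma)\le R(0)-\tfrac12\delta\gamma<R(0)\qquad\text{for all }\gamma\in(0,\gamma_0].$$

### 2.2. Short proof of main result

**Proof of Theorem 2.** Fix $\gamma\ge 0$ and write $b=\hat\beta(\gamma)$. The definition of $b$ gives $\|b\|_1\le\|\hat\beta\|_1$, so $b$ has finite second moments. The vector $y_{\rm new}-X\beta^0$ is independent of $b$, and $X^{\mathsf T}\mathrm{E}(y_{\rm new}-X\beta^0)=0$ by the normal equations. Therefore

$$R(\gamma)=\mathrm{E}\|y_{\rm new}-X\beta^0\|^2+\mathrm{E}\|X(b-\beta^0)\|^2. \tag{3}$$

Only the last term depends on $\gamma$, and we bound it sample by sample.

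**Lemma 1.** *For every $y$,*

$$\|X(b-\beta^0)\|^2\le\|X(\hat\beta-\beta^0)\|^2-\gamma\big(\|\hat\beta\|_1-\|\beta^0\|_1\big)+\tfrac14\kappa^2\gamma^2 .$$

**Proof.** Since $\|y-Xv\|^2=\|y-X\hat\beta\|^2+\|X(v-\hat\beta)\|^2$, the vector $b$ minimizes

$$F(v)=\|X(v-\hat\beta)\|^2+\gamma\|v\|_1 .$$

For $0<t<1$, expanding the square and using the convexity of $\|\cdot\|_1$ gives

$$F(b)\le F\big((1-t)b+t\beta^0\big)\le(1-t)F(b)+tF(\beta^0)-t(1-t)\|X(b-\beta^0)\|^2 .$$

Subtract $F(b)$, divide by $t$ and let $t\searrow0$ to obtain

$$\|X(b-\beta^0)\|^2\le F(\beta^0)-F(b). \tag{4}$$

Put $d=\|X(b-\hat\beta)\|$. The triangle inequality gives $\|b\|_1\ge\|\hat\beta\|_1-\kappa d$, so

$$F(b)\ge\gamma\|\hat\beta\|_1+d^2-\gamma\kappa d\ge\gamma\|\hat\beta\|_1-\tfrac14\kappa^2\gamma^2. \tag{5}$$

Substituting (5) and the definition of $F(\beta^0)$ into (4) proves Lemma 1.

Taking expectations in Lemma 1 and using (3) gives (2). Finally, write each $\hat\beta_j=\hat\beta_j^+-\hat\beta_j^-$ in terms of its positive and negative parts. Then

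$$\delta=\sum_j\big(\mathrm{E}|\hat\beta_j|-|\mathrm{E}\hat\beta_j|\big)=2\sum_j\min\big(\mathrm{E}\hat\beta_j^+,\ \mathrm{E}\hat\beta_j^-\big),$$

which is positive by (1). For $0<\gamma\le\gamma_0$ we have $\frac14\kappa^2\gamma^2\le\frac12\delta\gamma$, and Theorem 2 follows. ∎

### 2.3. Two complements

Neither of the following is needed for the proof above.

*Predictor matrices of any rank.* Lemma 1 uses only that the penalty is a norm, so the result extends to every $X\ne0$, including the case $p>n$. On the column space of $X$, define the norm $N(m)=\min\{\|v\|_1: Xv=m\}$. Let $\hat m$ be the least squares fit. The Lasso fit minimizes $\|m-\hat m\|^2+\gamma N(m)$ over that space. The same proof therefore gives (2), with $\delta=\mathrm{E}N(\hat m)-N(\mathrm{E}\hat m)$ and any $\kappa$ such that $N(m)\le\kappa\|m\|$ for all $m$.

If $y$ has support $\mathbb R^n$, this $\delta$ is positive. To see this, choose a linear function $L\le N$ that agrees with $N$ at $\mathrm{E}\hat m$. Then $\delta=\mathrm{E}\big(N(\hat m)-L(\hat m)\big)$, and $N-L$ is continuous, non-negative and not identically zero.

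*The exact derivative.* The argument of Rosset & Zhu also identifies the right derivative of $R$ at $0$, and this too can be found without the solution path. For $X$ of full column rank, the optimality condition for $F$ is

$$b=\hat\beta-\tfrac12\gamma(X^{\mathsf T}X)^{-1}s_\gamma,$$

where $s_\gamma\in[-1,1]^p$ agrees with $s(b)$ at the non-zero coordinates of $b$. By (3),

$$\frac{R(\gamma)-R(0)}{\gamma}=-\mathrm{E}\big(s_\gamma^{\mathsf T}(\hat\beta-\beta^0)\big)+O(\gamma).$$

Suppose that $\hat\beta$ almost surely has no zero coordinate. As $\gamma\searrow0$ we have $b\to\hat\beta$, and hence $s_\gamma\to s(\hat\beta)$. By dominated convergence, the right derivative is $-\sum_j\operatorname{cov}\big(s(\hat\beta_j),\hat\beta_j\big)$. This is negative unless $s(\hat\beta)$ is almost surely constant.

The same conclusion holds if zero coordinates are allowed, with $s(0)=0$, provided that almost surely $b=\tilde\beta(\gamma)$ for small $\gamma$, as the earlier proof requires. In that case $s_\gamma=s(\hat\beta)$ for small $\gamma$.

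## References

BECK, A. (2017). *First-Order Methods in Optimization*. Philadelphia: SIAM.

BELLEC, P.C., LECUÉ, G. & TSYBAKOV, A.B. (2017). Towards the study of least squares estimators with convex penalty. arXiv:1701.09120.

CHEN, G. & TEBOULLE, M. (1993). Convergence analysis of a proximal-like minimization algorithm using Bregman functions. *SIAM J. Optim.* **3**, 538–543.

EFRON, B., HASTIE, T., JOHNSTONE, I.M. & TIBSHIRANI, R. (2004). Least angle regression (with Discussion). *Ann. Statist.* **32**, 407–499.

GÜLER, O. (1991). On the convergence of the proximal point algorithm for convex minimization. *SIAM J. Control Optim.* **29**, 403–419.

HOERL, A.E. & KENNARD, R.W. (1970). Ridge regression: biased estimation for nonorthogonal problems. *Technometrics* **12**, 55–67.

HUANG, F. (2003). A prediction error property of the lasso estimator and its generalization. *Aust. N. Z. J. Stat.* **45**, 217–228.

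OSBORNE, M.R., PRESNELL, B. & TURLACH, B. (2000). On the lasso and its dual. *J. Comput. Graph. Statist.* **9**, 319–337.

ROSSET, S. & ZHU, J. (2004). Corrected proof of the result of 'A prediction error property of the Lasso estimator and its generalization' by Huang (2003). *Aust. N. Z. J. Stat.* **46**, 505–510.

TIBSHIRANI, R. (1996). Regression shrinkage and selection via the lasso. *J. Roy. Statist. Soc. Ser. B* **58**, 267–288.
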